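# Nash Equilibria below the Convexity Threshold for Integrator Multi-agent Systems with Multiplicative Noises

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how negative the control weight $r$ can be in the discounted integrator games with multiplicative noises of Wang, Ni and Zhang. We give a family of two-dimensional models in which, for $r<-1/4$, the mean field game has no solution and every decentralized profile leaves an infinite gain from deviation. For any discount rate and any compact interval of weights below $-1/4$, some model in the family nevertheless has $O(1/N)$-Nash equilibria on the whole interval, for all large even populations $N$. Each agent observes only itself and one partner. For all but finitely many weights in the interval, exact linear feedback Nash equilibria exist when the agents also observe the state average. The costs stay bounded as $N\to\infty$ and the agents reach mean-square consensus. We also show that symmetric linear pairing cannot pass the threshold of the scalar model, and that in each fixed model a second threshold excludes stabilizing linear equilibria with a bounded state average.

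## 1 Introduction

Mean field games [9], [12] replace a large population game by the control problem of one agent facing a given population average. With control-dependent noise, this limiting problem can be well posed for a negative control weight [4], [14]. Wang, Ni and Zhang [15] used this fact in the consensus game with dynamics $dx_i=u_idt+u_idW_i$, running cost $|x_i-x^{(N)}|^2+ru_i^2$ and discount rate $\rho>0$. They obtained decentralized $\varepsilon$-Nash strategies under the convexity condition
$$r>r_*:=-(1+\sqrt{1+\rho})^{-2},$$
and also considered multiple integrators. For later work with indefinite weights, see [5], [6] and Huang and Yang [10], who reach the rate $O(1/N)$. In all these works the strategies are built from a solution of the limiting problem. In the opposite direction, [1] exhibits a game whose infinite-population version is solvable while the finite one is not.

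Below the convexity threshold, a single agent can make its limiting cost as negative as it likes. Its weight in the average is only $1/N$, so one expects the large finite game to have no equilibrium either. We show that this expectation fails from dimension two on, and by an arbitrarily large factor in $r$.

The closest earlier results concern closed-loop equilibria that are not described by the mean field limit. Lacker [11] proved that their limits are weak mean field equilibria, on a finite horizon with bounded coefficients and nondegenerate additive noise. Doncel, Gast and Gaujal [7] and Cardaliaguet and Rainer [2] gave infinite-horizon counterexamples, in which a mean field equilibrium exists and punishments support further outcomes. It is also known that infinite-horizon linear-quadratic games with a shared state can have several stabilizing feedback equilibria [3], [8]. Here the states are private, the strategies are linear and time-invariant, and the mean field game has no equilibrium at all.

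The construction groups the agents in pairs. Each agent uses a gain that would make its own state unstable in mean square, and its partner's feedback restores stability. An agent that lets its partner diverge pays an infinite cost through $x^{(N)}$, however large $N$ is. Among the remaining deviations, its problem is strictly convex.

Section 2 formulates the game. Section 3 turns solutions of a two-agent Riccati system into equilibria of the large game. Section 4 solves that system below the threshold and gives two obstructions. Section 5 contains an example and Section 6 concludes. The main contributions are the following.

(i) For two crossed integrators with speeds $b_1,b_2$, no decentralized profile is an $\varepsilon$-Nash equilibrium for any finite $\varepsilon$ when $r<-1/4$. On any compact interval in $[-b_1/(70b_2),-1/4)$, paired strategies are $O(1/N)$-Nash, provided $\rho/b_2$ is small and $N$ is large and even.

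(ii) Under the same conditions, and outside a finite set of weights, there are exact feedback Nash equilibria with bounded costs and mean-square consensus.

(iii) In the scalar model, stable symmetric linear paired strategies cannot pass $r_*$ for large $N$. In any fixed model with $r$ sufficiently negative, a stabilizing linear equilibrium with independent standardized initial states has a state average of energy at least $cN$.

We write $|\cdot|$ for the Euclidean or operator norm, and
$$\|f\|^2=\mathbb E\int_0^\infty e^{-\rho t}|f|^2dt,\qquad \|f\|_\Sigma^2=\mathbb E\int_0^\infty e^{-\rho t}f^T\Sigma f\,dt.$$
The inner product of $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$, and $L^2_\rho$ is the space of progressively measurable $f$ with $\|f\|<\infty$. Positive constants $c,c_0,c_1,\dots$ may depend on the model, including $r$ and $\rho$, but not on $N$.

## 2 Problem Formulation

We use the multiple-integrator model of [15, Section 4.2] with $R=rI$ and $\rho>0$. Agent $i$, $1\le i\le N$, has dynamics and cost
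$$dx_i=Bu_i\,dt+Du_i\,dW_i,\qquad J_i=\|x_i-x^{(N)}\|^2+r\|u_i\|^2. \tag{2.1}$$
Here $x_i\in\mathbb R^n$, $x^{(N)}=\frac1N\sum_jx_j$, and the $W_i$ are independent scalar Brownian motions. We use the following assumption from [15].

**A1)** The initial states are independent of each other and of the Brownian motions. They have a common mean $\bar x_0$ and covariances $\Gamma_i$ bounded uniformly in $i$ and $N$.

A profile is *decentralized* if each $u_j\in L^2_\rho$ is adapted to $(x_j(0),W_j)$. A deviating agent may use any $u_i\in L^2_\rho$, with full information, while the others keep applying their strategies to the actual states. No stability requirement is imposed on deviations, so $J_i\in(-\infty,+\infty]$. The *gap* of agent $i$ under a profile $\hat u$ with finite costs is
$$J_i(\hat u)-\inf_{u_i\in L^2_\rho}J_i(u_i,\hat u_{-i}).$$
The profile is an *$\varepsilon$-Nash equilibrium* if all gaps are at most $\varepsilon$, and an *exact* one if they vanish. The *limiting problem* is to minimize $\|x_i-\bar x\|^2+r\|u_i\|^2$ for a given deterministic $\bar x\in L^2_\rho$.

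**Problem (P).** *Find Nash or $\varepsilon$-Nash equilibria of (2.1), with $\varepsilon\to0$ as $N\to\infty$, for weights $r$ at which the limiting problem is unbounded below.*

A homogeneous linear stochastic system is *$\rho$-stable* if all its solutions belong to $L^2_\rho$. It is *stable* if their second moments decay exponentially. We need a standard estimate; see [15, Lemma 3.3] and [14, Lemma 2.3]. Its Lyapunov proof is unchanged for several Brownian motions.

**Lemma 2.1.** *If a $\rho$-stable system is forced in its drift and diffusion by $f\in L^2_\rho$, then $\|x\|^2\le c(\mathbb E|x(0)|^2+\|f\|^2)$. In particular, for (2.1),*
$$\|x_i\|^2\le c_0\big(\mathbb E|x_i(0)|^2+\|u_i\|^2\big),\qquad c_0=c_0(B,D,\rho). \tag{2.2}$$

If $x\in L^2_\rho$, then $\liminf_{T\to\infty}e^{-\rho T}\mathbb E|x(T)|^2=0$. Thus Itô's formula for a discounted quadratic function of such a process has no terminal term.

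## 3 Strategy Design and Analysis

Let $N$ be even. Divide the agents into pairs, and let $i'$ be the partner of $i$. The results of this section hold for all $B,D,r$.

### 3.1 The limiting problem for a pair

Consider two agents with costs $\|x_j\|^2+r\|u_j\|^2$, $j=1,2$, and put $z=(x_1^T,x_2^T)^T$. We look for strategies $\hat u_j=-F_jz$ with $F_1=[K\ \ L]$ and $F_2=[L\ \ K]$.

Let $E_1=[I\ \ 0]^T$, $E_2=[0\ \ I]^T$ and $E=E_1+E_2$. On symmetric matrices $X$ with diagonal blocks $X_{jj}$, the closed-loop generator is
$$\mathcal L(X)=\sum_{j=1}^2\big(F_j^TD^TX_{jj}DF_j-XE_jBF_j-F_j^TB^TE_j^TX\big).$$
The usual coupled Riccati equations for a value function $z^TXz$ of agent 1 are
$$\rho X=\mathcal L(X)+E_1E_1^T+rF_1^TF_1,\qquad \Sigma F_1=B^TE_1^TX,\qquad \Sigma:=rI+D^TX_{11}D. \tag{3.1}$$
Write $X=\begin{bmatrix}\alpha&\beta\\ \beta^T&\gamma\end{bmatrix}$ and $G=D^T\gamma D$. Then (3.1) reads $\Sigma K=B^T\alpha$, $\Sigma L=B^T\beta$, and
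$$\begin{aligned}
\rho\alpha&=I-K^T\Sigma K-\beta BL-L^TB^T\beta^T+L^TGL,\\
\rho\beta&=-K^T\Sigma L-\beta BK-L^TB^T\gamma+L^TGK,\\
\rho\gamma&=-L^T\Sigma L-\gamma BK-K^TB^T\gamma+K^TGK.
\end{aligned} \tag{3.2}$$

A solution is *stabilizing* if $\Sigma>0$ and the closed-loop pair is stable. It is *regular* if the Jacobian of (3.1) in $(X,K,L)$ is nonsingular. When $\Sigma$ is invertible, this is equivalent to nonsingularity of the Jacobian of (3.2) in $X$, after $K$ and $L$ are eliminated.

Suppose that agent 2 uses $-F_2z$ and agent 1 uses $u_1=-F_1z+v$. Itô's formula and (3.1) give
$$\|x_1\|^2+r\|u_1\|^2=\mathbb E\,z(0)^TXz(0)+\|v\|_\Sigma^2\qquad\text{whenever } z,u_1\in L^2_\rho. \tag{3.3}$$
This identity requires the partner's state to be in $L^2_\rho$. In the $N$-agent game, finiteness of $J_1$ will supply that condition.

### 3.2 Asymptotic Nash equilibrium

Define the *paired strategies*
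$$\hat u_i=-K(x_i-\bar x_0)-L(x_{i'}-\bar x_0). \tag{3.4}$$

**Theorem 3.1.** *Assume A1), and let (3.1) have a stabilizing solution. For all large even $N$, the profile (3.4) is an $O(1/N)$-Nash equilibrium. Moreover, $\mathbb E|x_i(t)-\bar x_0|^2\le c_1e^{-c_2t}$ and*
$$J_i(\hat u)=\operatorname{tr}(\alpha\Gamma_i)+\operatorname{tr}(\gamma\Gamma_{i'})+O(1/N). \tag{3.5}$$

*Proof.* By translation we may take $\bar x_0=0$. The decay follows from stability of each pair. Consider agent 1, with partner 2, and put $m=\frac1N\sum_{j>2}x_j$. The other pairs are independent, have mean zero and do not react to agent 1. Hence $\|m\|^2\le c/N$.

Let $u_1\in L^2_\rho$ have finite cost. By (2.2), $x_1\in L^2_\rho$, and therefore $x^{(N)}\in L^2_\rho$. It follows that
$$x_2=Nx^{(N)}-x_1-Nm\in L^2_\rho.$$
Thus $v=u_1+F_1z\in L^2_\rho$, and (3.3) gives
$$J_1=\mathbb E\,z(0)^TXz(0)+\|v\|_\Sigma^2+\Phi(z),\qquad \Phi(z)=\|x^{(N)}\|^2-2\langle x_1,x^{(N)}\rangle,$$
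where $x^{(N)}=N^{-1}E^Tz+m$.

Let $\hat z$ be the trajectory for $v=0$. Lemma 2.1 gives $\|\hat z\|\le c$ and $\|z-\hat z\|\le c\|v\|$. Expanding $\Phi$, we find
$$|\Phi(z)-\Phi(\hat z)|\le cN^{-1/2}\|v\|+cN^{-1}\|v\|^2.$$
Since $\Sigma>0$, for large $N$ we obtain
$$J_1(u_1,\hat u_{-1})-J_1(\hat u)\ge c_3\|v\|^2-cN^{-1/2}\|v\|\ge-c_4/N.$$
Finally, $\hat z$ is independent of the centered process $m$, so $\Phi(\hat z)=O(1/N)$. This proves (3.5). $\square$

### 3.3 Exact Nash equilibrium

Put $y_i=x_i-x^{(N)}$.

**Theorem 3.2.** *Let (3.1) have a regular stabilizing solution. For all large even $N$ there are gains $K_N=K+O(1/N)$ and $L_N=L+O(1/N)$ such that*
$$\hat u_i=-K_Ny_i-L_Ny_{i'} \tag{3.6}$$
*is an exact Nash equilibrium from every square-integrable initial state. Under A1), the costs satisfy (3.5), and there is a random vector $x^*$ with*
$$\frac1N\sum_i\mathbb E|x_i(t)-x^*|^2\le c_1e^{-c_2t},\qquad \mathbb E|x^*-\bar x_0|^2\le c/N.$$

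*Proof.* *Step 1: equations of fixed size.* Put $h=1/N$. For a pair $p=\{j,j'\}$ let $z_p=(y_j^T,y_{j'}^T)^T$, and write $z$ for the vector of the pair $\{1,2\}$. For agent 1 we try
$$V=z^TXz+h^2\sum_pz_p^TYz_p,\qquad Y=\begin{bmatrix}Y_0&Y_1\\Y_1&Y_0\end{bmatrix},$$
with $Y_0,Y_1$ symmetric and the sum taken over all pairs. Define
$$\Lambda=E^TXE+Y_0-h(Y_0+Y_1),\qquad T_j=-E^TXE_j-E_j^TXE.$$
Using $\sum_jy_j=0$, we find
$$\tfrac12\nabla_{x_1}V=(E_1-hE)^TXz+h^2E_1^TYz,\qquad
\tfrac12\nabla^2_{x_j}V=\begin{cases}X_{jj}+hT_j+h^2\Lambda,&j=1,2,\\ h^2\Lambda,&j>2.\end{cases}$$

Treat the gains in (3.6) as unknowns, and form $F_j$ and $\mathcal L$ from them. The controls (3.6) sum to zero, so they give $x^{(N)}$ no drift. If agent 1 uses $u_1=\hat u_1+v$ and $\mathcal A$ is the resulting generator, then
$$\mathcal AV-\rho V+|y_1|^2+r|u_1|^2=z^T\mathcal E_1z+h^2\sum_pz_p^T\mathcal E_2z_p+2v^T\mathcal E_3z+v^T\Sigma_Nv, \tag{3.7}$$
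where $\Sigma_N=rI+D^T(X_{11}+hT_1+h^2\Lambda)D$ and
$$\begin{aligned}
\mathcal E_1&=\mathcal L(X)-\rho X+E_1E_1^T+rF_1^TF_1+h\sum_{j=1}^2F_j^TD^TT_jDF_j,\\
\mathcal E_2&=\mathcal L(Y)-\rho Y+\sum_{j=1}^2F_j^TD^T(\Lambda-Y_0)DF_j,\\
\mathcal E_3&=B^T\big[(E_1-hE)^TX+h^2E_1^TY\big]-\Sigma_NF_1.
\end{aligned}$$
The matrix $\mathcal E_2$ has the same block form as $Y$. Hence $\mathcal E_1=\mathcal E_2=\mathcal E_3=0$ is a square polynomial system in $X$, $Y$ and the gains, with parameter $h$.

At $h=0$, the equations $\mathcal E_1=\mathcal E_3=0$ are (3.1) and do not involve $Y$. The equation $\mathcal E_2=0$ is then linear in $Y$ with operator $\mathcal L-\rho$, which is invertible by stability. The Jacobian is therefore block triangular and nonsingular. The implicit function theorem gives a solution for small $h$, within $O(h)$ of the one at $h=0$. For large $N$, we still have $\Sigma_N>0$, and an isolated pair with gains $K_N,L_N$ is still stable.

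*Step 2: consensus.* Let $Y^\circ>0$ solve $\mathcal L(Y^\circ)=-I$ for the limiting gains. By uniqueness it has the same block form as $Y$. The calculation above shows that, under (3.6), the generator maps $\sum_pz_p^TY^\circ z_p$ to $\sum_pz_p^T(-I+O(h))z_p$. For large $N$ this yields
$$\sum_j\mathbb E|y_j(t)|^2\le ce^{-c_2t}\sum_j\mathbb E|y_j(0)|^2.$$
In particular $\hat u_j\in L^2_\rho$. Also, $dx^{(N)}=h\sum_jD\hat u_jdW_j$, so $x^{(N)}$ is a martingale bounded in mean square. Under A1), its limit $x^*$ satisfies $\mathbb E|x^*-x^{(N)}(t)|^2\le ce^{-c_2t}/N$. Both consensus estimates follow.

*Step 3: optimality.* Let $u_1\in L^2_\rho$ have finite cost. As before, $x_1,x^{(N)}\in L^2_\rho$. Each other pair is a stable system forced by $(K_N+L_N)x^{(N)}$, so $x_j\in L^2_\rho$ for $j>2$ by Lemma 2.1. Then $x_2=Nx^{(N)}-\sum_{j\ne2}x_j$ is in $L^2_\rho$ too. Integrating (3.7) gives
$$J_1=\mathbb EV(x(0))+\|v\|^2_{\Sigma_N}.$$
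Thus $v=0$ is optimal, and by symmetry the same holds for every agent. Evaluating $\mathbb EV(x(0))$ under A1) gives (3.5). $\square$

## 4 The integrator systems below the convexity threshold

### 4.1 The model of two crossed integrators

Let $n=2$, $x_i=(x_{i1},x_{i2})^T$ and $u_i=(u_{i1},u_{i2})^T$. For $b_1,b_2>0$, consider
$$dx_{i1}=b_1u_{i1}dt+\sqrt{b_1}\,u_{i2}dW_i,\qquad dx_{i2}=b_2u_{i2}dt+\sqrt{b_2}\,u_{i1}dW_i. \tag{4.1}$$
These are two scalar integrators, running at speeds $b_1$ and $b_2$, whose noise inputs have been exchanged. We first locate the threshold.

**Proposition 4.1.** *Assume A1) and $r<-1/4$. For all $b_1,b_2,\rho>0$, the limiting problem for (4.1) has infimum $-\infty$ for every $\bar x\in L^2_\rho$. For every $N\ge2$, every agent has an infinite gap under every decentralized profile.*

*Proof.* Let $k_\rho>2$ be the positive root of $k^4=(2k+\rho/b_1)(2k+\rho/b_2)$. Let agent $i$ use a nonzero constant control on $[0,1)$, and $u_i=-kx_i$ afterwards, with $2\le k<k_\rho$. The moments $p_j=\mathbb Ex_{ij}^2$ do not both vanish at $t=1$. For $t>1$ they satisfy
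$$\dot p_1=b_1(k^2p_2-2kp_1),\qquad \dot p_2=b_2(k^2p_1-2kp_2). \tag{4.2}$$
Hence $Z_k=\int_1^\infty e^{-\rho t}(p_1+p_2)dt$ is finite, and $Z_k\to\infty$ as $k\uparrow k_\rho$.

In either problem the state cost is $\|\lambda x_i-m\|^2$, where $0<\lambda\le1$ and $m\in L^2_\rho$ is unaffected by the agent. Choose $\eta>0$ with $1+\eta+4r<0$. By Young's inequality the total cost is at most $c+(1+\eta+4r)Z_k$, with $c$ independent of $k$. This tends to $-\infty$. $\square$

**Remark 4.2.** The number $-1/4$ is the actual threshold as $\rho\downarrow0$. For $r>-1/4$, write $r=(1-k)/k^2$ with $0<k<2$. At $\rho=0$, (3.2) is solved by $K=kI$, $\alpha=B^{-1}/k$ and $L=\beta=\gamma=0$. This solution is stabilizing by (4.2). The derivative of the first equation in $\alpha$ is the invertible closed-loop Lyapunov operator, so the solution persists for small $\rho$. Then (3.4) is the decentralized strategy of [15], and Theorem 3.1 applies to it.

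We now state the main result.

**Theorem 4.3.** *Assume A1). Let $\mathcal I$ be a compact interval of positive length with*
$$\mathcal I\subset\Big[-\frac{b_1}{70\,b_2},\,-\frac14\Big).$$
*There is $\delta>0$, depending only on $\mathcal I$ and $b_1/b_2$, such that the following hold for (4.1) whenever $0<\rho\le\delta b_2$.*

*i) For every $r\in\mathcal I$, there are paired strategies (3.4) that form an $O(1/N)$-Nash equilibrium for all large even $N$.*

*ii) For all but finitely many $r\in\mathcal I$, there is an exact feedback Nash equilibrium (3.6) for all large even $N$.*

*In both cases the costs are bounded uniformly in $N$, and the agents reach mean-square consensus exponentially fast.*

Given any $\rho>0$ and any compact interval $\mathcal I\subset(-\infty,-1/4)$, the hypotheses are met by taking first $b_1/b_2$ large and then $b_2$ large. The threshold can thus be passed by any prescribed factor.

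The proof rests on an explicit solution of the algebraic equations (3.2) at $\rho=0$. Put $\kappa=b_2/b_1$, $\kappa_1=\kappa$ and $\kappa_2=1/\kappa$. For a coordinate $j\in\{1,2\}$ write $\bar j=3-j$. For $\tau\in(0,1]$ and $s=1-\tau$, define
$$\begin{gathered}
m_j=\tau+\kappa_j,\qquad f_j=2+\frac{s}{m_j},\qquad k=\sqrt{f_1f_2},\qquad S=\frac1{\tau^2k^2},\\
g_j=\sqrt{kf_jm_1m_2},\qquad l_j=\sqrt{s\,k\,g_{\bar j}/m_j},\qquad r(\tau)=\frac{1-k}{\tau^2k^2},
\end{gathered} \tag{4.3}$$
and
$$K=kI,\quad L=\begin{bmatrix}0&l_1\\l_2&0\end{bmatrix},\quad \alpha=SkB^{-1},\quad \beta=SB^{-1}L,\quad \gamma=SB^{-1}\operatorname{diag}(g_1,g_2). \tag{4.4}$$

Call $X$ *even* if $\alpha,\gamma$ are diagonal and $\beta$ has zero diagonal. Call it *odd* if $\alpha,\gamma$ have zero diagonal and $\beta$ is diagonal. With $U=\operatorname{diag}(1,-1)$ we have $UB=BU$ and $UD=-DU$. So (3.2) is equivariant under
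$$(\alpha,\beta,\gamma)\mapsto(U\alpha U,-U\beta U,U\gamma U).$$
At an even $X$ its residual is therefore even, and its Jacobian splits into an even block and an odd block.

We need three lemmas. The first two are proved in Appendix A and the third in Appendix B.

**Lemma 4.4.** *The matrices (4.4) solve (3.2) for $\rho=0$ and $r=r(\tau)$, with $\Sigma=SI$. Moreover, $r'(\tau)>0$, and $r(\cdot)$ maps $(0,1)$ onto $(-\infty,-1/4)$.*

**Lemma 4.5.** *If $-1/(70\kappa)\le r(\tau)<-1/4$, the solution (4.4) is stabilizing.*

**Lemma 4.6.** *Let $\kappa\ne1$. The even block of the Jacobian at (4.4) is nonsingular for every $\tau\in(0,1)$. The odd block is nonsingular outside a set of $\tau$ with no accumulation point in $(0,1]$.*

*Proof of Theorem 4.3.* The substitution $(b_1,b_2,\rho,X)\mapsto(\lambda b_1,\lambda b_2,\lambda\rho,X/\lambda)$ preserves (3.2), the gains and stability. We may therefore take $b_2=1$.

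By Lemmas 4.4 and 4.5, at $\rho=0$ there is a stabilizing even solution depending analytically on $r\in\mathcal I$. By Lemma 4.6, the analytic implicit function theorem and compactness of $\mathcal I$, it extends to an analytic family of even solutions near $\mathcal I\times\{0\}$ in the $(r,\rho)$-plane. For small $\rho$ these solutions are stabilizing and have nonsingular even blocks. Theorem 3.1 gives i).

Let $\Delta(r,\rho)$ be the determinant of the odd block. By Lemma 4.6, $\Delta(r_1,0)\ne0$ for some $r_1\in\mathcal I$. Hence $\Delta(r_1,\rho)\ne0$ for all small $\rho$. For each such $\rho$, the analytic function $\Delta(\cdot,\rho)$ has finitely many zeros in $\mathcal I$. At all other weights the solution is regular, and Theorem 3.2 gives ii). $\square$

### 4.2 Limits of the improvement

The first obstruction shows that two dimensions are needed for strategies of the form (3.4).

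**Proposition 4.7.** *Assume A1), $n=1$, $B=D=1$ and $r<r_*$. Fix gains $K=k$ and $L=l$ for which the pair is $\rho$-stable. For all large even $N$, every agent has an infinite gap under (3.4).*

*Proof.* Take $\bar x_0=0$. Put $\lambda_\pm=k\pm l$ and $Z_\pm=\|x_1\pm x_2\|^2$. Start the pair at a point with $x_1\pm x_2\ne0$. Itô's formula gives
$$(\rho+2\lambda_\pm)Z_\pm=(x_1(0)\pm x_2(0))^2+\tfrac12(\lambda_+^2Z_++\lambda_-^2Z_-).$$
Thus $\rho+2\lambda_\pm>0$ and $\theta(\lambda_+)+\theta(\lambda_-)<2$, where $\theta(\lambda)=\lambda^2/(\rho+2\lambda)$. Since $\theta$ is convex on $(-\rho/2,\infty)$, we get $\theta(k)<1$.

The partner's equation is therefore $\rho$-stable on its own, with $x_1$ as an input. By Lemma 2.1, every deviation of agent 1 satisfies $\|x_2\|\le c(1+\|x_1\|)$. Hence
$$\|x_1-x^{(N)}\|\le(1+c/N)\|x_1\|+c.$$
Let agent 1 use a nonzero constant control on $[0,1)$ and then $u_1=-\tilde kx_1$, with $\tilde k\uparrow k_*=1+\sqrt{1+\rho}$. Then $\|x_1\|$ is finite and tends to infinity. Since $1+rk_*^2<0$, the cost tends to $-\infty$ when $N$ is large. $\square$

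The second obstruction shows that the model in Theorem 4.3 must depend on how negative $r$ is. It allows asymmetric gains on all $N$ states.

**Proposition 4.8.** *Consider (2.1) with $D\ne0$ and $r\le-2c_0\max\{1,2|D|^2\}$, where $c_0$ is as in (2.2). Let A1) hold with $\bar x_0=0$ and $\Gamma_i=I$. If a $\rho$-stable, linear, time-invariant state feedback gives every agent a finite gap, then*
$$\|x^{(N)}\|^2\ge\frac{|r|}{4|D|^2}\,N.$$

*Proof.* Let $x^TP^ix$ be the cost of agent $i$ from the joint initial state $x$, and put $\Sigma_i=rI+D^TP^i_{ii}D$. Choose a unit vector $\omega$ with $|D\omega|=|D|$.

Suppose that agent $i$ adds $\lambda\omega1_{[0,T]}$ to its feedback. Its cost is quadratic in $\lambda$. By Itô's formula the leading coefficient is
$$\int_0^Te^{-\rho t}\big(\omega^T\Sigma_i\omega+2\omega^T\Theta\,\mathbb E\tilde x(t)\big)dt=T\omega^T\Sigma_i\omega+O(T^2).$$
Here $\Theta$ is a constant matrix, and $\tilde x$ is the response to $\omega1_{[0,T]}$ from the zero state, so that $\mathbb E\tilde x(t)=O(t)$. A finite gap therefore requires $\omega^T\Sigma_i\omega\ge0$.

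Now start the closed loop at $x_i(0)=D\omega$, with all other states zero. For this trajectory, (2.2) gives
$$|r|\le\omega^TD^TP^i_{ii}D\omega\le2c_0|D|^2+(2c_0+r)\|u_i\|^2+2\|x^{(N)}\|^2\le\frac{|r|}2+2\|x^{(N)}\|^2.$$
So a unit displacement of agent $i$ along $D\omega$ produces $\|x^{(N)}\|^2\ge|r|/(4|D|^2)$. The system is linear and the initial coordinates are uncorrelated with unit variance. The contributions of the $N$ agents therefore add. $\square$

## 5 Numerical example

Take $b_1=100$ and $b_2=1$. Theorem 4.3 covers compact intervals in $[-10/7,-1/4)$. At $\tau=1/2$, formulas (4.3) give the following limiting values as $\rho\downarrow0$:
$$r\approx-0.967,\qquad k\approx2.445,\qquad l_1\approx6.163,\qquad l_2\approx0.485,\qquad S\approx0.669.$$
The weight is almost four times the threshold $-1/4$.

If the partner's state is held at $\bar x_0$, then (4.2) shows that an agent's second moment about $\bar x_0$ grows like $e^{2.38t}$. When both agents use (3.4), the two sides of the stability test (A.5) below are about $0.751$ and $0.879$, so the pair reaches consensus. For $\Gamma_i=I$, the limiting cost $\operatorname{tr}\alpha+\operatorname{tr}\gamma$ is about $12.4$, whereas the limiting problem has infimum $-\infty$.

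## 6 Concluding remarks

In the model (4.1), the convexity threshold limits decentralized strategies, but it does not limit feedback equilibria. For suitable speeds and large even populations, one observed partner per agent is enough to pass it by any prescribed factor.

Three questions remain open. We do not treat odd $N$. We do not know whether exact equilibria exist at the finitely many weights omitted in Theorem 4.3 ii). Finally, Proposition 4.7 concerns symmetric pairs only, so asymmetric or larger groups might still pass $r_*$ in the scalar model.

## Appendix A: Proofs of Lemma 4.4 and Lemma 4.5

*Proof of Lemma 4.4.* Let $X$ be any even matrix with $\Sigma$ invertible. Then $\Sigma=\operatorname{diag}(S_1,S_2)$ and $K=\operatorname{diag}(k_1,k_2)$, and $L$ has only off-diagonal entries $l_1,l_2$. We have $b_j\alpha_{jj}=S_jk_j$ and $b_j\beta_{j\bar j}=S_jl_j$. Put $w_j=b_j\gamma_{jj}$, so that $G=\operatorname{diag}(w_2,w_1)$.

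At $\rho=0$, the equations for $\gamma$, $\beta$ and $\alpha$ in (3.2) and the definition of $\Sigma$ become, for $j=1,2$,
$$S_jl_j^2=k_{\bar j}^2w_j-2k_{\bar j}w_{\bar j}, \tag{A.1}$$
$$S_jl_j(k_j+\kappa_jk_{\bar j})=l_{\bar j}(k_{\bar j}w_j-w_{\bar j}), \tag{A.2}$$
$$1=S_jk_j^2+2\kappa_jS_jl_1l_2-w_jl_{\bar j}^2, \tag{A.3}$$
$$S_j=r+S_{\bar j}k_{\bar j}. \tag{A.4}$$

Substitute $k_j=k$, $S_j=S$ and $w_j=Sg_j$. The definitions (4.3) give
$$kg_j=f_jg_{\bar j},\qquad l_1l_2=sk^2,\qquad g_{\bar j}l_{\bar j}=km_jl_j,\qquad (f_j-1)m_j=1+\kappa_j.$$
Equation (A.1) reduces to $l_j^2=kg_{\bar j}(f_j-2)$, which is the definition of $l_j$. Equation (A.2) reduces to $kl_j(1+\kappa_j)=l_{\bar j}g_{\bar j}(f_j-1)$, which follows from the last two identities.

Next, $g_jl_{\bar j}^2=f_jm_jsk^2$ and $f_jm_j=2\kappa_j+1+\tau$. The right side of (A.3) is thus $Sk^2(1-s(1+\tau))=Sk^2\tau^2=1$. Finally, (A.4) says $r=S(1-k)=r(\tau)$.

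For monotonicity, note that $-\tau f_j'/f_j=(\tau/m_j)(f_j-1)/f_j\in(0,1)$. Hence $0<-\tau k'/k<1$. Since $k\ge2$,
$$\frac{d\log|r|}{d\log\tau}=-2+\frac{k-2}{k-1}\Big(-\frac{\tau k'}k\Big)<-1.$$
Together with $r(1)=-1/4$, this proves the last assertion. $\square$

*Proof of Lemma 4.5.* We use the classical idea of testing mean-square stability through the gains from noise inputs to noise intensities [13], [16].

Put $\xi=(x_{11},x_{22})^T$, $\zeta=(x_{21},x_{12})^T$ and $M=kI+L$. The controls are $(u_{11},u_{22})^T=-M\xi$ and $(u_{21},u_{12})^T=-M\zeta$. Both $\xi$ and $\zeta$ have drift matrix $-BM$. This matrix is Hurwitz because $\det M=\tau k^2>0$ and $\operatorname{tr}(BM)>0$. Define
$$H_{jq}=b_q\int_0^\infty(Me^{-BMt})_{jq}^2\,dt.$$
The Laplace transform of $Me^{-BMt}$ is
$$\frac1{\lambda^2+k(b_1+b_2)\lambda+b_1b_2\tau k^2}\begin{bmatrix}k\lambda+b_2\tau k^2&l_1\lambda\\l_2\lambda&k\lambda+b_1\tau k^2\end{bmatrix}.$$
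A function with stable transform $(n_1\lambda+n_0)/(\lambda^2+a_1\lambda+a_0)$ has squared integral $(n_1^2a_0+n_0^2)/(2a_0a_1)$. With $p=s/(2(1+\kappa))$, we obtain
$$H_{11}=\frac{k\kappa m_2}{2(1+\kappa)},\qquad H_{22}=\frac{km_1}{2(1+\kappa)},\qquad H_{21}=\frac{pg_1}{m_2},\qquad H_{12}=\frac{p\kappa g_2}{m_1}.$$
Since $f_1m_1=2(1+\kappa)(1-p)$ and $\kappa f_2m_2=2(1+\kappa)(1-\kappa p)$, it follows that
$$H_{11}H_{22}=(1-p)(1-\kappa p).$$

These identities, with $m_2\ge1/\kappa$ and $m_1\ge\tau$, also show that $(g_1/m_2)^2$ and $(\kappa g_2/m_1)^2$ are both at most $2\kappa(1+\kappa)k/\tau$. From $f_1\le2/\tau$ and $f_2\le2+\kappa$ we get $\tau k^2\le2(2+\kappa)$. As $k\ge2$,
$$|r|\ge\frac{k/\tau}{2\tau k^2}\ge\frac{k/\tau}{4(2+\kappa)}.$$
The hypothesis gives $\kappa|r|\le1/70$ and $\kappa<2/35$. Consequently
$$\Big(\frac{g_1}{m_2}+\frac{\kappa g_2}{m_1}\Big)^2\le32(1+\kappa)(2+\kappa)\kappa|r|<1.$$
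Thus $H_{12}+H_{21}<p<1$, and
$$H_{11}H_{22}<(1-H_{12})(1-H_{21}). \tag{A.5}$$

By (A.5), there are $\nu_1,\nu_2>0$ with $\nu_1H_{11}+\nu_2H_{21}<\nu_2$ and $\nu_1H_{12}+\nu_2H_{22}<\nu_1$. Let $\Pi>0$ solve
$$M^TB\Pi+\Pi BM=M^T\operatorname{diag}(\nu_1,\nu_2)M.$$
Then $b_q\Pi_{qq}=\nu_1H_{1q}+\nu_2H_{2q}$. The two entries of $\xi$ are driven by different Brownian motions, and so are those of $\zeta$. The generator therefore maps $\xi^T\Pi\xi+\zeta^T\Pi\zeta$ to
$$\sum_{i=1}^2\big[(b_2\Pi_{22}-\nu_1)u_{i1}^2+(b_1\Pi_{11}-\nu_2)u_{i2}^2\big].$$
Both coefficients are negative and $M$ is invertible. This expression is at most $-c(|\xi|^2+|\zeta|^2)$, which proves stability. $\square$

## Appendix B: Proof of Lemma 4.6

*The even block.* Fix $\tau\in(0,1)$. For variables near the solution, define
$$s=\frac{l_1l_2}{k_1k_2},\qquad \tau=1-s,\qquad \tilde\kappa_j=\frac{\kappa_jk_{\bar j}}{k_j},\qquad \varphi_j=\frac{k_{\bar j}w_j}{w_{\bar j}}.$$
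Multiply (A.2) by $l_j$ and use (A.1). This gives $(\varphi_j-2)(1+\tilde\kappa_j)=s(\varphi_j-1)$, and hence
$$\varphi_j=2+\frac s{\tau+\tilde\kappa_j},\qquad k_1k_2=\varphi_1\varphi_2. \tag{B.1}$$
By (A.2) again, $w_jl_{\bar j}^2=S_jk_j^2s\varphi_j(\tau+\tilde\kappa_j)$. Equations (A.3) and (A.4) then become
$$S_jk_j^2\tau^2=1,\qquad \tau^2r=k_1^{-2}-k_2^{-1}=k_2^{-2}-k_1^{-1}. \tag{B.2}$$
We have divided only by quantities that are nonzero at the solution. Every kernel vector of the even block therefore satisfies the linearizations of (B.1) and (B.2), with $r$ fixed. Denote its variations by $d$.

The last equality in (B.2) is $(k_1^{-1}-k_2^{-1})(k_1^{-1}+k_2^{-1}+1)=0$. Thus $dk_1=dk_2$ and $d\tilde\kappa_j=0$. Now (B.1) gives $dk_j=k'(\tau)d\tau$, and (B.2) gives $r'(\tau)d\tau=0$. By Lemma 4.4, $d\tau=0$.

It follows that the variations of $k_j$, $S_j$, $\varphi_j$, $l_1l_2$ and $w_1/w_2$ all vanish. The product of the two equations (A.1) is
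$$S_1S_2(l_1l_2)^2=k_1k_2w_1w_2(\varphi_1-2)(\varphi_2-2),$$
so $d(w_1w_2)=0$. Hence $dw_j=0$, and (A.1) gives $dl_j=0$. The kernel is trivial.

*The odd block.* All quantities in (4.3) and (4.4) extend analytically in $\sigma=\sqrt s$ to $(-1,1)$, and so does the determinant of the odd block. It suffices to show that this determinant is nonzero at $\sigma=0$.

At that point $L=\beta=0$, $K=2I$, and $B\gamma=G=SgI$, where $g=2(1+\kappa)/\sqrt\kappa>4$. An odd variation has the form $d\alpha=a\Omega$, $d\gamma=a'\Omega$, with $\Omega=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $d\beta$ diagonal. Note that $D^T\Omega D=\sqrt{b_1b_2}\,\Omega$.

The linearized first equation of (3.2) is
$$a\big(4\sqrt{b_1b_2}-2(b_1+b_2)\big)\Omega=0.$$
Since $b_1\ne b_2$, we get $a=0$ and $dK=0$. The third equation then has the same form with $a'$ in place of $a$, so $a'=0$. Finally $dL=S^{-1}B\,d\beta$, and the second equation becomes $(g-4)B\,d\beta=0$. Thus $d\beta=0$. $\square$

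## References

[1] J. Arabneydi, A. G. Aghdam and R. P. Malhamé. Explicit sequential equilibria in LQ deep structured games and weighted mean-field games. arXiv:1912.03931.

[2] P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.

[3] C. Cavalagli, A. Bemporad and M. Zanon. Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games. arXiv:2606.13087.

[4] S. Chen, X. Li and X. Y. Zhou. Stochastic linear quadratic regulators with indefinite control weight costs. *SIAM J. Control Optim.*, 36:1685–1702, 1998.

[5] T. Chen, T. Nie and Z. Wu. Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568.

[6] W. Cong and J. Shi. Direct approach of indefinite linear-quadratic mean field games. arXiv:2404.05166.

[7] J. Doncel, N. Gast and B. Gaujal. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209.

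[8] J. Engwerda. *LQ Dynamic Optimization and Differential Games*. Wiley, 2005.

[9] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. *IEEE Trans. Automat. Control*, 52:1560–1571, 2007.

[10] M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.

[11] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. arXiv:1808.02745.

[12] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2:229–260, 2007.

[13] J. Lu and R. E. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Trans. Automat. Control*, 47:490–494, 2002.

[14] J. Sun and J. Yong. Stochastic linear quadratic optimal control problems in infinite horizon. arXiv:1610.05021.

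[15] B.-C. Wang, Y.-H. Ni and H. Zhang. Mean field games for multi-agent systems with multiplicative noises. arXiv:1906.03177.

[16] J. C. Willems and G. L. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Trans. Automat. Control*, 16:292–299, 1971.
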